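# The Reliability Function of Universal Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual sequence over a finite alphabet is to be estimated causally from the output of a known discrete memoryless channel of full row rank. Weissman, Ordentlich, Weinberger, Somekh-Baruch and Merhav showed that, relative to any finite set of filters, the expected regret can be made to vanish while the probability of a regret of $\varepsilon$ or more decays exponentially. We prove a lower bound on this probability and show that its exponent is exact, in the worst case over reference classes of subexponential size, for all but at most one $\varepsilon$. We also find the exponent, in the same sense, when the expected regret is not required to vanish. The filters attaining these exponents may depend on the horizon and on $\varepsilon$, and may reuse their randomization. The two exponents can differ. For binary sequences under Hamming loss, on every such channel having an output that both inputs can produce, vanishing regret reduces the exponent by a factor whose limit as $\varepsilon\to0$ lies strictly between 2 and 4.

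## 1 Introduction

Estimating a fixed but unknown sequence from noisy observations is the subject of compound decision theory, which began with Robbins [15]; see [17] for the causal version. Weissman, Ordentlich, Weinberger, Somekh-Baruch and Merhav [20] reduced the causal problem, called filtering, to prediction with expert advice. For any finite reference class they obtained a filter with two properties. Its expected regret after $n$ symbols is $O(1/\sqrt n)$, and the probability that its actual regret exceeds $\varepsilon$ is exponentially small in $n$.

Later work treated hidden Markov modeling [12], data arrays [4], and lookahead and delay [21]. In learning theory, regret bounds and their optimal orders have been studied under noisy or partial feedback [10, 11, 14]. To our knowledge, however, the best exponent in the second property has not been determined. The exponent in [20] comes from the Hoeffding–Azuma inequality and has no accompanying converse.

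We determine this exponent, which we call the *reliability function* by analogy with channel coding. There are in fact two such functions, because the two properties compete. Consider a channel with rare erasures, and two reference filters that fill the erasures with 0 and with 1, respectively. If the unerased symbols look like independent tosses of a coin slightly biased toward 0, a filter with vanishing regret must fill nearly all erasures with 0. It is then fully exposed to the unlikely event that the erased symbols are mostly 1. A filter concerned only with the threshold $\varepsilon$ can divide its guesses. Our lower bound uses a source with two phases. The first exploits this obligation of a universal filter, and the second is hard for every filter.

The closest large deviations results that we know of concern the loss of predictors for stochastic sources [19] and the distortion of codes for noisy sources [18]. The conflict between our two criteria has a classical relative in estimation, where Bahadur's bound for consistent estimators [2] differs from minimax large deviations bounds [13]. Conflicts between the mean and the tail of the regret are also known for stochastic bandits [5, 8].

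Several ideas in the proofs are borrowed. The lower bound steers a game by online convex optimization, as Abernethy, Bartlett and Hazan [1] do for Blackwell approachability [3]. The filters are obtained by passing to a Bayesian problem, as in [10]. Their analysis uses a potential of Gallager's type [7] and a form of calibration [6].

Section 2 states the results, and Section 3 collects some tools. The lower bound is proved in Section 4, and Section 5 shows that it is attained. Section 6 treats binary sequences. Sections 7 and 8 discuss and summarize the results.

## 2 Problem Formulation and Main Results

The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite. The channel matrix $\Pi$ is known and has full row rank. Without loss of generality it has no zero column, and the loss $\Lambda(x,a)$ takes values in $[0,1]$. We write $p\Pi$ for the output distribution under input distribution $p$, and $\mathcal S$ for the set of maps $\mathcal Z\to\hat{\mathcal X}$. Logarithms are natural.

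An individual sequence $x^n$ produces the channel output $Z^n$. The randomization $\mathbf U=(U_1,U_2,\ldots)$ is i.i.d. uniform on $[0,1]$ and independent of the channel. As in [20], a reference filter outputs a function of $(Z^t,U_t)$ at time $t$. The competing filter may output any measurable function of $(Z^t,\mathbf U)$, and may be designed for the horizon $n$. For a reference class $\mathcal G_n$, the loss and the regret are

$$L_{\hat{\mathbf X}}=\frac1n\sum_{t=1}^n\Lambda(x_t,\hat X_t),\qquad R_n=L_{\hat{\mathbf X}}-\min_{\hat{\mathbf X}'\in\mathcal G_n}L_{\hat{\mathbf X}'}.$$

A sequence of filters, one for each $n$, is *universal* for $\{\mathcal G_n\}$ if

$$\limsup_{n\to\infty}\max_{x^n}\Big[\mathbb EL_{\hat{\mathbf X}}-\min_{\hat{\mathbf X}'\in\mathcal G_n}\mathbb EL_{\hat{\mathbf X}'}\Big]\le0.\tag{1}$$

**Definition 1** *A number $E$ is achievable at $\varepsilon>0$ if, for every sequence of classes with $\ln|\mathcal G_n|=o(n)$, some sequence of filters satisfies*

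$$\max_{x^n}P(R_n\ge\varepsilon)\le e^{-nE+o(n)}.$$

*The supremum of the achievable numbers is $E(\varepsilon)$. When the filters must also be universal, the supremum is $E_u(\varepsilon)$.*

Theorem 1 of [20] gives a lower bound on $E_u(\varepsilon)$ proportional to $\varepsilon^2$.

For $\lambda\ge0$, an input distribution $p$ and a map $w\in\mathcal S$, put

$$K_\lambda(p,w;z,a)=\sum_xp(x)\Pi(x,z)e^{\lambda[\Lambda(x,a)-\Lambda(x,w(z))]}.\tag{2}$$

An *ensemble* $\mathbf e$ consists of a distribution $\omega$ on $\mathcal S$ and an input distribution $p_w$ for each $w\in\mathcal S$. With $0^0=1$, define

$$A_\lambda(\mathbf e;z,a)=\prod_wK_\lambda(p_w,w;z,a)^{\omega(w)},\qquad \Gamma(\lambda)=\ln\max_{\mathbf e}\sum_z\min_aA_\lambda(\mathbf e;z,a).\tag{3}$$

For a distribution $q$ on $\mathcal Z$ and $s\in\mathcal S$, define

$$\gamma_{q,s}(\lambda)=\max_{p,w}\sum_zq(z)\ln\frac{K_\lambda(p,w;z,s(z))}{q(z)}.\tag{4}$$

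Both maxima exist by upper semicontinuity.

A *Bayes reconstruction* for $p$ at $z$ is a minimizer $a$ of $\sum_xp(x)\Pi(x,z)\Lambda(x,a)$. A *Bayes rule* selects one for each $z$. Call $p$ *regular* if it is strictly positive and, for every $z$, any two Bayes reconstructions at $z$ have the same loss for every $x$ with $\Pi(x,z)>0$. The other distributions lie in finitely many proper linear subspaces, so regular distributions are dense. Let

$$\mathcal B=\{(p\Pi,s):p\text{ is regular and }s\text{ is a Bayes rule for }p\},\qquad\gamma=\sup_{(q,s)\in\mathcal B}\gamma_{q,s}.$$

Let $\mathcal C$ be the closure, under pointwise convergence on $[0,\infty)$, of the convex hull of $\{\Gamma\}\cup\{\gamma_{q,s}:(q,s)\in\mathcal B\}$. Finally, put

$$f^*(\varepsilon)=\sup_{\lambda\ge0}[\lambda\varepsilon-f(\lambda)],\qquad F(\varepsilon)=\inf_{f\in\mathcal C}f^*(\varepsilon).\tag{5}$$

**Theorem 1** *For every channel of full row rank, every loss function, and all $0<\varepsilon<\varepsilon'$,*

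$$\Gamma^*(\varepsilon)\le E(\varepsilon)\le\Gamma^*(\varepsilon'),\qquad F(\varepsilon)\le E_u(\varepsilon)\le F(\varepsilon').$$

Since $f^*(\varepsilon)$ is jointly convex in $(f,\varepsilon)$ and nondecreasing in $\varepsilon$, both $\Gamma^*$ and $F$ are convex and nondecreasing. Hence $E=\Gamma^*$ and $E_u=F$, except possibly at the one point where the right-hand side jumps to $+\infty$.

For the second result, let $\mathcal X=\hat{\mathcal X}=\{0,1\}$ and denote the rows of $\Pi$ by $\Pi_0\ne\Pi_1$. Identify $p$ with the probability of input 1, and write $q_p=p\Pi$. For $0<p<1$, define the set of tied outputs and three associated quantities:

$$\mathcal Z_p=\{z:p\Pi_1(z)=(1-p)\Pi_0(z)\},$$

$$m_p=q_p(\mathcal Z_p),\qquad c_p=\Pi_0(\mathcal Z_p)+\Pi_1(\mathcal Z_p),\qquad I_p=\sum_z\frac{(\Pi_1(z)-\Pi_0(z))^2}{q_p(z)}.$$

**Theorem 2** *Consider binary sequences under Hamming loss. Suppose that $\Pi_0\neq\Pi_1$ and that $\Pi_0(z)\Pi_1(z)>0$ for some $z$. Put*

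$$V_u=\max_p\Big(m_p+\frac{c_p^2}{I_p}\Big),\qquad V=\max_p\Big(\frac{m_p}2+\frac{c_p^2}{4I_p}\Big),$$

*where the maxima are over the finitely many $p$ with $\mathcal Z_p\ne\emptyset$. Then $E_u(\varepsilon)=\gamma^*(\varepsilon)$ for all sufficiently small $\varepsilon$, and as $\varepsilon\to0$,*

$$E_u(\varepsilon)\sim\frac{\varepsilon^2}{2V_u},\qquad E(\varepsilon)\sim\frac{\varepsilon^2}{2V},\qquad\frac{E(\varepsilon)}{E_u(\varepsilon)}\to\frac{V_u}V\in(2,4).$$

## 3 Preliminaries

**Lemma 1**

1. *The functions $\Gamma$ and $\gamma_{q,s}$ are 1-Lipschitz, and $\gamma_{q,s}$ is convex. Also $\Gamma(\lambda)\ge\Gamma(0)=0$ and $\gamma_{q,s}(0)=-\min_pD(q\|p\Pi)$.*
2. *$\gamma_{q,s}(\lambda)$ is continuous in $q$.*
3. *There is a constant $c_0$ such that $0\le\gamma_{q,s}(\lambda)\le c_0\lambda^2$ for all $(q,s)\in\mathcal B$ and $\lambda\ge0$.*
4. *The set $\mathcal C$ is compact, convergence in it is locally uniform, and $(\max\{\Gamma,\gamma\})^*\le F\le\gamma^*$.*

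*Proof:* When finite, $\ln K_\lambda$ is convex and 1-Lipschitz in $\lambda$, and $K_0(p,w;z,a)=(p\Pi)(z)$. The arithmetic–geometric mean inequality gives $\Gamma(0)\le0$. If $w$ is a Bayes rule for $p$, Jensen's inequality gives $K_\lambda(p,w;z,a)\ge(p\Pi)(z)$, so $\Gamma\ge0$. This proves the first item.

For the second, write $\Delta(x,z)=\Lambda(x,s(z))-\Lambda(x,w(z))$. Applying the Gibbs variational formula to $\ln K_\lambda$ and maximizing over $p$ gives

$$\gamma_{q,s}(\lambda)=\max_w\ \max_{Q:\,Q_Z=q}\big\{\lambda\,\mathbb E_Q\Delta(X,Z)-D(Q\|Q_X\times\Pi)\big\}.$$

Here $Q_{X|Z}$ ranges over the compact set of kernels supported where $\Pi>0$. The objective is jointly continuous in $q$ and $Q_{X|Z}$, so the maximum is continuous in $q$.

For the third, let $q=p\Pi$ and let $s$ be a Bayes rule for $p$. The choice $(p,s)$ in (4) gives zero. For any $w$, full row rank provides, as in [20], a function $g$ such that $\Delta(x,Z)-g(Z)$ has mean zero under every input $x$. By Hoeffding's lemma [9], there is a constant $c_0$, common to all $s,w$, such that for every $p'$,

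$$\sum_zK_\lambda(p',w;z,s(z))e^{-\lambda g(z)}\le e^{c_0\lambda^2}.$$

By Jensen's inequality the sum in (4) is at most $c_0\lambda^2+\lambda\sum_zq(z)g(z)$. The last sum is the mean of $\Delta$ under $p$, which is nonpositive.

For the fourth, members of $\mathcal C$ are 1-Lipschitz and vanish at zero, so the Arzelà–Ascoli theorem applies. Each is at most $\max\{\Gamma,\gamma\}$, which gives the left inequality. For the right one, restrict $f$ in (5) to the closed convex hull of $\{\gamma_{q,s}:(q,s)\in\mathcal B\}$. On this compact set, $\lambda\varepsilon-f(\lambda)$ is continuous, affine in $f$ and concave in $\lambda$. Sion's minimax theorem [16] exchanges the infimum and the supremum, giving $\gamma^*(\varepsilon)$. □

The next lemma is the usual tilting argument, in a form that permits a bounded range of $\lambda$. Write $y^-=\max\{-y,0\}$.

**Lemma 2** *Let $Y$ be a constant plus a sum of $n$ independent variables with values in $[-1,1]$. For every $\bar\lambda>0$,*

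$$\mathbb Ee^{-\bar\lambda Y^-}\ge e^{-\bar\lambda\sqrt n}\min_{0\le\lambda\le\bar\lambda}\mathbb Ee^{\lambda Y}.$$

*Proof:* Let $\lambda_0$ attain the minimum, and let $\tilde{\mathbb E}$ denote expectation under the law tilted by $e^{\lambda_0Y}$. Under that law $Y$ has variance at most $n$. Its mean $\bar y$ can be positive only if $\lambda_0=0$, and negative only if $\lambda_0=\bar\lambda$. Thus the $\bar\lambda$-Lipschitz function $\varphi(y)=\lambda_0y+\bar\lambda y^-$ vanishes at $\bar y$, and $\tilde{\mathbb E}\varphi(Y)\le\bar\lambda\sqrt n$. Now apply Jensen's inequality in the identity $\mathbb Ee^{-\bar\lambda Y^-}=\mathbb Ee^{\lambda_0Y}\cdot\tilde{\mathbb E}e^{-\varphi(Y)}$. □

We also use the standard fixed-step bound for Zinkevich's online gradient descent [22].

**Lemma 3** *There is a rule choosing $\mu_b\in[0,\bar\lambda]$ from $\psi_1,\ldots,\psi_{b-1}$ such that, for every sequence of convex $c$-Lipschitz functions $\psi_1,\ldots,\psi_B$ on $[0,\bar\lambda]$,*

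$$\sum_b\psi_b(\mu_b)\le\min_{0\le\lambda\le\bar\lambda}\sum_b\psi_b(\lambda)+c\bar\lambda\sqrt B.$$

The bound holds for every sequence, so $\psi_b$ may depend on $\mu_b$. Rounding each $\mu_b$ to a multiple of $\bar\lambda/B$ adds at most $c\bar\lambda$.

## 4 The Lower Bound

The upper bounds on the exponents in Theorem 1 follow from the next result. Its reference classes have bounded size and consist of deterministic, time-varying, symbol-by-symbol filters.

**Theorem 3** *Let $0<\varepsilon<\varepsilon'$, $f\in\mathcal C$ and $f^*(\varepsilon')<E<\infty$. There are classes $\mathcal G_n$ of bounded size, whose members have the form $\hat X_t=w_t(Z_t)$, such that every sequence of filters universal for $\{\mathcal G_n\}$ satisfies*

$$\max_{x^n}P(R_n\ge\varepsilon)\ge e^{-nE}$$

*for all large $n$. If $f=\Gamma$, this holds for every sequence of filters, universal or not.*

*Proof:* Finiteness of $f^*(\varepsilon')$ implies $\varepsilon'\le1$. Put $\bar\lambda=(E+1)/(\varepsilon'-\varepsilon)$. By approximating $f$ uniformly on $[0,\bar\lambda]$, we may assume that it is a finite convex combination and that, for some $\eta>0$,

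$$f=\alpha_0\Gamma+\sum_{k=1}^m\alpha_k\gamma_{q_k,s_k},\qquad f(\lambda)-\lambda\varepsilon'\ge-E+4\eta\quad(0\le\lambda\le\bar\lambda).\tag{6}$$

Here $q_k=p^{(k)}\Pi$, where $p^{(k)}$ is regular and has Bayes rule $s_k$. When $f=\Gamma$ we take $m=0$.

*Step 1: The reference class.* Fix an integer $B\ge(6\bar\lambda/\eta)^2$ and let $\mathcal L=\{0,\bar\lambda/B,\ldots,\bar\lambda\}$. Partition $\{1,\ldots,n\}$ into intervals $T_{k,b}$ of length $\alpha_kn/B+O(1)$, for $0\le k\le m$ and $1\le b\le B$. The intervals with $k\ge1$ come first and form the *first phase* $\{1,\ldots,n_1\}$. They are followed by $T_{0,1},\ldots,T_{0,B}$, in that order.

For each $\mu\in\mathcal L$, choose pairs $(p_{k,\mu},w_{k,\mu})$ and an ensemble $\mathbf e_\mu$ such that

$$\phi_{k,\mu}(\mu)\ge\gamma_{q_k,s_k}(\mu)-\eta,\qquad\sum_z\min_aA_\mu(\mathbf e_\mu;z,a)\ge e^{\Gamma(\mu)-\eta},\tag{7}$$

where

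$$\phi_{k,\mu}(\lambda)=\sum_zq_k(z)\ln\frac{K_\lambda(p_{k,\mu},w_{k,\mu};z,s_k(z))}{q_k(z)}.$$

The slack $\eta$ lets us take all the input distributions strictly positive. All terms $\ln K_\lambda$ below are then uniformly bounded for $\lambda\in[0,\bar\lambda]$.

For each $\boldsymbol\mu=(\mu_1,\ldots,\mu_B)\in\mathcal L^B$ we form $N_0$ sequences $(p_t,w_t)_{t\le n}$, called *plans*. On $T_{k,b}$ with $k\ge1$, each plan equals $(p_{k,\mu_b},w_{k,\mu_b})$. On $T_{0,b}$, draw $w_t$ from the distribution $\omega$ of $\mathbf e_{\mu_b}$, independently over times and plans, and let $p_t$ be the corresponding input distribution.

We claim that for a suitable constant $N_0$ and all large $n$, the draws can be fixed with the following property. For every $\boldsymbol\mu$, $z^n$ and $a^n$, one of the plans belonging to $\boldsymbol\mu$ satisfies

$$\sum_{t>n_1}\ln K_\lambda(p_t,w_t;z_t,a_t)\ge\sum_b\sum_{t\in T_{0,b}}\ln A_\lambda(\mathbf e_{\mu_b};z_t,a_t)-n\eta\quad\text{for all }\lambda\in[0,\bar\lambda].\tag{8}$$

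Indeed, the double sum is the mean of the left side, and both are $n$-Lipschitz in $\lambda$. Apply Hoeffding's inequality with deviation $n\eta/2$ on an $\eta/4$-net of $[0,\bar\lambda]$. For large $n$, a single plan violates (8) with probability at most $e^{-cn}$, where $c>0$ is a constant. All $N_0$ plans violate it with probability at most $e^{-cnN_0}$. A union bound proves the claim if $cN_0>\ln(|\mathcal Z||\hat{\mathcal X}|)$.

The class $\mathcal G_n$ contains the filter $w_t(Z_t)$ of each plan. If $m\ge1$, it contains one additional filter, which uses $s_k$ on $T_{k,b}$ for $k\ge1$ and uses $s_1$ after time $n_1$. Thus $|\mathcal G_n|\le N_0(B+1)^B+1$.

*Step 2: Universality determines the first phase.* Suppose $m\ge1$. Let $P_0$ be the law under which the inputs are independent, with distribution $p^{(k)}$ on $T_{k,b}$ for $k\geq1$ and $p^{(1)}$ after time $n_1$. Under $P_0$, the posterior of $X_t$ given $(Z^t,\mathbf U)$ depends only on $Z_t$, and the additional filter is Bayes optimal at every time.

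Every output of the competing filter therefore has nonnegative conditional expected excess loss over the additional filter. If the output is not a Bayes reconstruction, this excess is at least a positive constant. By (1), the expected number of such outputs is $o(n)$. By regularity, a Bayes reconstruction at $z$ gives the same value in (2) as $s_k(z)$ does.

Write $a_t$ for the output of the competing filter on $(z^t,\mathbf u)$. By Markov's inequality and the law of large numbers, there is a set of *good* pairs $(\mathbf u,z^{n_1})$, of $P_0$-probability at least $1/2$, on which

$$\sum_{t\le n_1}\ln K_\lambda(p_t,w_t;z_t,a_t)\ge\ln P_0(z^{n_1})+\frac nB\sum_b\sum_{k\ge1}\alpha_k\phi_{k,\mu_b}(\lambda)-o(n).\tag{9}$$

The error term is uniform over good pairs, plans and $\lambda\in[0,\bar\lambda]$. If $m=0$, then (9) is trivial and every $\mathbf u$ is good. Universality is not used again.

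*Step 3: A plan for each output sequence.* Fix a good pair. For each continuation $z^n$, define $\mu_b\in\mathcal L$ and $\psi_b$ recursively. The point $\mu_b$ is given by the rounded rule of Lemma 3, and

$$\psi_b(\lambda)=\frac nB\Big[\sum_{k\ge1}\alpha_k\phi_{k,\mu_b}(\lambda)-\lambda\varepsilon'\Big]+\sum_{t\in T_{0,b}}\ln A_\lambda(\mathbf e_{\mu_b};z_t,a_t).$$

For large $n$ these convex functions are $3n/B$-Lipschitz. The error in Lemma 3, including rounding, is then at most $6n\bar\lambda/\sqrt B\le n\eta$. Assign to $z^n$ a plan that belongs to the resulting $\boldsymbol\mu$ and satisfies (8). By (8) and (9), this plan satisfies

$$\min_{0\le\lambda\le\bar\lambda}e^{-n\lambda\varepsilon'}\prod_{t=1}^nK_\lambda(p_t,w_t;z_t,a_t)\ge P_0(z^{n_1})\,e^{-2n\eta-o(n)}\prod_be^{\psi_b(\mu_b)}.\tag{10}$$

The point $\mu_b$ is determined by the symbols preceding $T_{0,b}$. Fix those symbols and sum over the symbols in $T_{0,b}$, starting with the last. Since the filter is causal, (7) and (6) give

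$$\sum_{(z_t)_{t\in T_{0,b}}}e^{\psi_b(\mu_b)}\ge\exp\Big\{\frac nB[f(\mu_b)-\mu_b\varepsilon'-\eta]-O(1)\Big\}\ge\exp\Big\{-\frac nB(E-3\eta)-O(1)\Big\}.$$

Apply this for $b=B,B-1,\ldots,1$. The sum of the right side of (10) over all continuations is at least

$$P_0(z^{n_1})\,e^{-n(E-\eta)-o(n)}.\tag{11}$$

*Step 4: From plans to an individual sequence.* For a plan $\pi$, let $P_\pi$ be the law under which the inputs $X_t\sim p_t$ are independent, and put

$$Y_\pi=\sum_t[\Lambda(X_t,\hat X_t)-\Lambda(X_t,w_t(Z_t))]-n\varepsilon'.$$

Given $(\mathbf u,z^n)$, the summands are independent, and

$$P_\pi(z^n)\,\mathbb E_\pi[e^{\lambda Y_\pi}\mid\mathbf u,z^n]=e^{-n\lambda\varepsilon'}\prod_tK_\lambda(p_t,w_t;z_t,a_t).$$

Apply Lemma 2 conditionally. For each continuation of a good pair, retain only the term of its assigned plan. Then (10) and (11) yield

$$\sum_\pi\mathbb E_\pi e^{-\bar\lambda Y_\pi^-}\ge e^{-n(E-\eta)-o(n)}.$$

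If $R_n<\varepsilon$, then $Y_\pi<-n(\varepsilon'-\varepsilon)$. Hence

$$\mathbb E_\pi e^{-\bar\lambda Y_\pi^-}\le P_\pi(R_n\ge\varepsilon)+e^{-n(E+1)}.$$

The number of plans is bounded, so for large $n$ some plan has $P_\pi(R_n\ge\varepsilon)\ge e^{-nE}$. Under $P_\pi$ the input is drawn in advance, independently of the channel noise and of $\mathbf U$. Some individual sequence $x^n$ therefore satisfies the same inequality. □

## 5 Filters That Attain the Bound

In this section we may assume that the reference filters are deterministic. Otherwise we condition on $U^n$ and use $U_{n+1},U_{n+2},\ldots$ for our own randomization. This is legitimate because all our estimates depend on the class only through its size.

At time $t$, the $i$-th reference filter applies to $z_t$ a map $w_{i,t}(z^{t-1})\in\mathcal S$. Let $Y_i(t)$ be the unnormalized loss of our filter up to time $t$ minus that of the $i$-th reference filter.

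### 5-A A Labeling Lemma

Let $\mathcal J$ and $\mathcal V$ be finite sets of *labels* and *types*. For $v\in\mathcal V$, let $k_v(x,z,j)\ge0$, and write $k_v(p,z,j)=\sum_xp(x)k_v(x,z,j)$. The following lemma is proved in Appendix A.

**Lemma 4** *Let $\eta>0$. Suppose that for every distribution $\omega$ on $\mathcal V$ and all input distributions $(p_v)$,*

$$\sum_z\min_j\prod_vk_v(p_v,z,j)^{\omega(v)}<e^\eta.\tag{12}$$

*Then there is a constant $\rho$ with the following property. For every $n$, every finite set $\Theta$ and all functions $v_t:\Theta\times\mathcal Z^{t-1}\to\mathcal V$, there are jointly distributed random maps $J_t:\mathcal Z^t\to\mathcal J$ such that, for all $\theta\in\Theta$, $x^n$ and $t\le n$,*

$$\mathbb E\sum_{z^t}\prod_{r=1}^tk_{v_r(\theta,z^{r-1})}\big(x_r,z_r,J_r(z^r)\big)\le(n+1)|\Theta|^\rho e^{n\eta}.\tag{13}$$

### 5-B Filters Without the Universality Requirement

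Fix $\lambda\ge0$ and $\eta>0$. In Lemma 4 take $\mathcal J=\hat{\mathcal X}$, $\mathcal V=\mathcal S$, $\Theta=\mathcal G_n$, $v_t(i,z^{t-1})=w_{i,t}(z^{t-1})$, and

$$k_w(p,z,a)=K_\lambda(p,w;z,a)e^{-\Gamma(\lambda)}.$$

Condition (12) holds by (3). The filter that outputs $J_t(Z^t)$ satisfies, for every $i$ and $x^n$,

$$\mathbb Ee^{\lambda Y_i(n)}\le(n+1)|\mathcal G_n|^\rho e^{n(\Gamma(\lambda)+\eta)}.\tag{14}$$

By Markov's inequality and a union bound, $\lambda\varepsilon-\Gamma(\lambda)-\eta$ is achievable. Thus $E(\varepsilon)\ge\Gamma^*(\varepsilon)$.

### 5-C Universal Filters

Our filter labels each time with an output distribution and applies an associated Bayes rule. If too many labels are far from every distribution $p\Pi$, it raises an alarm and switches to the filter of Subsection 5-B.

Fix $E<F(\varepsilon)$. The open sets $\{f:\lambda\varepsilon-f(\lambda)>E\}$, $\lambda\ge0$, cover $\mathcal C$. By compactness there is a finite set $\mathcal L_0$ such that

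$$\max_{\lambda\in\mathcal L_0}[\lambda\varepsilon-f(\lambda)]>E\qquad\text{for all }f\in\mathcal C.\tag{15}$$

*The labels.* Fix $\kappa\in(0,1)$ and put $\mathcal L_1=\mathcal L_0\cup\{0,\kappa\}$. By Lemma 1, there is $\xi>0$ such that $\|q-q'\|_1<\xi$ implies $|\gamma_{q,s}(\lambda)-\gamma_{q',s}(\lambda)|\le\kappa^2$ for all $s$ and all $\lambda\in\mathcal L_1$. Put $\eta=\min\{\kappa^2,\kappa\xi^2/4\}$. Choose a finite set $\{q_j\}_{j\in\mathcal J}$ of distributions on $\mathcal Z$ so fine that every $q$ has a label $j$ with

$$|\gamma_{q,s}(\lambda)-\gamma_{q_j,s}(\lambda)|<\eta\qquad\text{for all }s\in\mathcal S,\ \lambda\in\mathcal L_1.\tag{16}$$

Call $j$ *typical* if there is $(q_j',s_j)\in\mathcal B$ with $\|q_j-q_j'\|_1<\xi$, and fix such a pair. For the other labels, choose $s_j$ arbitrarily. Write $\gamma_j=\gamma_{q_j,s_j}$. Every label satisfies $\gamma_j(\lambda)\le\lambda$. By the density of regular distributions and Pinsker's inequality, an atypical label satisfies $\gamma_j(0)\le-\xi^2/2$.

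We apply Lemma 4 with $\mathcal V=\mathcal S\times\mathcal L_1$ and

$$k_{(w,\lambda)}(p,z,j)=K_\lambda(p,w;z,s_j(z))e^{-\gamma_j(\lambda)}.$$

To verify (12), denote the product there by $C_j(z)$ and the whole sum by $C$. We may assume $C>0$. Put $q(z)=\min_jC_j(z)/C$, and choose $j$ as in (16). By (4),

$$\ln C\le\sum_zq(z)\ln\frac{C_j(z)}{q(z)}\le\sum_{w,\lambda}\omega(w,\lambda)[\gamma_{q,s_j}(\lambda)-\gamma_j(\lambda)]<\eta.\tag{17}$$

Take $\Theta=\mathcal G_n\times\mathcal L_1$, and give $(i,\lambda)$ the type $(w_{i,t}(z^{t-1}),\lambda)$ at time $t$. The filter with outputs $s_{J_t}(Z_t)$ then satisfies

$$\mathbb E\exp\Big\{\lambda Y_i(t)-\sum_{r\le t}\gamma_{J_r}(\lambda)\Big\}\le e^{n\eta+o(n)},\tag{18}$$

uniformly in $i$, $x^n$, $t\le n$ and $\lambda\in\mathcal L_1$.

*The alarm.* Run this filter until the first time $\tau$ at which at least $\kappa n$ atypical labels have occurred. If there is no such alarm, put $\tau=n$. Let $H$ be the set of times up to $\tau$ with typical labels, and form

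$$f=\frac1n\Big[\sum_{t\in H}\gamma_{q'_{J_t},s_{J_t}}+(n-|H|)\Gamma\Big]\in\mathcal C.$$

Let $\lambda^\circ$ attain the maximum in (15) for this $f$. For the remaining $n-\tau$ symbols, run the filter of Subsection 5-B with parameters $\lambda^\circ,\eta$ and fresh randomization. Its reference class consists of the continuations of the original reference filters after $Z^\tau$.

*The exponent.* Put

$$S=\lambda^\circ Y_i(n)-\sum_{t\le\tau}\gamma_{J_t}(\lambda^\circ)-(n-\tau)\Gamma(\lambda^\circ).$$

Fix a value of $(\tau,\lambda^\circ)$. Apply (14) conditionally on the history up to $\tau$, and then apply (18). Summing over the at most $n|\mathcal L_0|$ values gives $\mathbb Ee^S\le e^{2n\eta+o(n)}$.

At most $\kappa n+1$ labels up to time $\tau$ are atypical, and $\Gamma\ge0$. Hence $Y_i(n)\ge n\varepsilon$ implies

$$S\ge n[\lambda^\circ\varepsilon-f(\lambda^\circ)]-n\kappa^2-(\kappa n+1)\lambda^\circ.$$

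By (15), Markov's inequality and a union bound over $i$,

$$\max_{x^n}P(R_n\ge\varepsilon)\le\exp\{-n(E-3\kappa^2-\kappa\max\mathcal L_0)+o(n)\}.\tag{19}$$

*Universality.* By (18) with $\lambda=0$ and $t=n$, an alarm has probability at most $\exp\{n\eta-n\kappa\xi^2/2+o(n)\}$, which tends to zero. If there is no alarm, the third item of Lemma 1 gives $\sum_t\gamma_{J_t}(\kappa)\le n(c_0+2)\kappa^2$. Thus (18) with $\lambda=\kappa$ yields

$$P\big(R_n\ge(c_0+4)\kappa,\ \text{no alarm}\big)\le e^{-n\kappa^2+o(n)}.$$

Since $R_n\le1$, it follows that

$$\limsup_{n\to\infty}\max_{x^n}\mathbb ER_n\le(c_0+4)\kappa.\tag{20}$$

*Proof of Theorem 1:* Let $\kappa$ tend to zero sufficiently slowly with $n$. The bracket in (1) is at most $\mathbb ER_n$, so the resulting filters are universal by (20). They achieve $E$ by (19), because $\mathcal L_0$ does not depend on $\kappa$. Hence $E_u(\varepsilon)\ge F(\varepsilon)$. Subsection 5-B and Theorem 3 supply the other three inequalities. □

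## 6 Binary Sequences Under Hamming Loss

### 6-A The Cost of Universality

The following expansions are proved in Appendix B.

**Lemma 5** *Under the assumptions of Theorem 2, $\gamma(\lambda)\sim V_u\lambda^2/2$ and $\Gamma(\lambda)\sim V\lambda^2/2$ as $\lambda\to0$. Moreover, there are constants $\beta_1,\beta_2>0$ such that $\Gamma(\lambda)\ge\beta_1\lambda u-\beta_2u^2$ for all sufficiently small $u\ge0$ and all $\lambda\ge0$.*

*Proof of Theorem 2:* Comparing the two maxima term by term gives $2V<V_u<4V$.

Taking $u=2\varepsilon/\beta_1$ in Lemma 5 shows that only $\lambda=O(\varepsilon)$ matters in $\Gamma^*(\varepsilon)$. Therefore $\Gamma^*(\varepsilon)\sim\varepsilon^2/(2V)$.

Since $V<V_u$, there is $\lambda_0>0$ such that $\Gamma\le\gamma$ on $[0,\lambda_0]$ and $\gamma(\lambda_0)>0$. For $\varepsilon\le\gamma(\lambda_0)/\lambda_0$, convexity of $\gamma$ confines the supremum in $\gamma^*(\varepsilon)$ to $[0,\lambda_0]$. The fourth item of Lemma 1 then gives $F(\varepsilon)=\gamma^*(\varepsilon)$. As $\lambda_0$ may be taken arbitrarily small, $\gamma^*(\varepsilon)\sim\varepsilon^2/(2V_u)$. Now apply Theorem 1. □

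### 6-B The Erasure Channel

Let the erasure probability be $\delta\in(0,1)$. The only tie is at $p=1/2$, where $m_p=\delta$, $c_p=2\delta$ and $I_p=4(1-\delta)$. Thus

$$V_u=\frac\delta{1-\delta},\qquad\frac{V_u}V=\frac4{2-\delta}.$$

In particular, every ratio in $(2,4)$ occurs.

Here $\gamma^*$ has a closed form. Write $h$ and $d$ for binary entropy and divergence. By symmetry it suffices to consider Bayes rules for $p<1/2$, and the best $w$ in (4) reproduces unerased symbols. This gives

$$\gamma(\lambda)=\max_{p\le1/2,\ p'}\big\{-(1-\delta)d(p\|p')+\delta\ln\big(p'e^\lambda+(1-p')e^{-\lambda}\big)\big\}.$$

The logarithm increases with $p'$, so we may take $p=1/2$. Write the logarithm as $\max_v[\lambda(2v-1)-d(v\|p')]$, optimize over $p'$, and set $\varepsilon=\delta(2v-1)$. We obtain $\gamma(\lambda)=\max_{|\varepsilon|\le\delta}[\lambda\varepsilon-\mathcal I(\varepsilon)]$, where

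$$\mathcal I(\varepsilon)=h\Big(\frac{1+\varepsilon}2\Big)-\delta\,h\Big(\frac{1+\varepsilon/\delta}2\Big)-(1-\delta)\ln2.$$

This function is even and convex, so $\gamma^*=\mathcal I$ on $[0,\delta]$. Hence $E_u(\varepsilon)\le\mathcal I(\varepsilon)$ for $0<\varepsilon<\delta$, with equality for all sufficiently small $\varepsilon$.

The function $\Gamma$ cannot be omitted from $\mathcal C$. Consider the ensemble with two equally likely constant inputs, each paired with the rule that is correct for it. It gives $\Gamma(\lambda)\ge\lambda/2+\ln\delta$. For $\delta<\varepsilon<1/2$ we therefore have $E_u(\varepsilon)\le\ln(1/\delta)$, whereas $\gamma^*(\varepsilon)=\infty$.

### 6-C The Symmetric Channel

Let the crossover probability be $\delta\in(0,1/2)$, and put $r=2\delta(1-\delta)$. At either tie, $m_p=r$, $c_p=1$ and $I_p=(1-2\delta)^2/[r(1-r)]$. Thus

$$E_u(\varepsilon)\sim\frac{(1-2\delta)^2}{2r(2-3r)}\,\varepsilon^2.$$

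The exponent stated in Theorem 1 of [20] is $(1-2\delta)^2\varepsilon^2/32$. The optimal coefficient is larger by a factor of at least 48, and the factor is unbounded as $\delta\to0$.

For this channel the simpler formula of Theorem 2 holds at all thresholds below 1.

**Corollary 1** *For the binary symmetric channel with $0<\delta<1/2$ and Hamming loss, $E_u(\varepsilon)=\gamma^*(\varepsilon)$ for all $0<\varepsilon<1$.*

*Proof:* Identify $q$ with the probability of output 1, and let $\mathbf 0$ be the constant rule 0. By continuity, $\gamma_{\delta,\mathbf 0}\le\gamma$. Taking $p=1$ and $w\equiv1$ in (4) gives

$$\gamma(\lambda)\ge\lambda-d(\delta\|1-\delta)\ge\lambda+\ln\frac\delta{1-\delta}.\tag{21}$$

Thus $\gamma^*$ is finite on $[0,1]$, and by Lemma 1 it suffices to prove $\Gamma\le\gamma$. Normalizing $\min_aA_\lambda$ as in (17) shows that $\Gamma(\lambda)\le\max_q\min_s\gamma_{q,s}(\lambda)$. For $q\in[\delta,1-\delta]$, the inner minimum is at most $\gamma(\lambda)$ by continuity. By symmetry it remains to bound $\gamma_{q,\mathbf 0}$ for $q<\delta$.

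Fix $p,w$ and write $K(z)=K_\lambda(p,w;z,0)$, $C=K(0)+K(1)$ and $\tilde q=K(1)/C$. The sum in (4) equals $\ln C-d(q\|\tilde q)$. If $\tilde q\ge\delta$, it increases when $q$ is raised to $\delta$, and so is at most $\gamma(\lambda)$. This covers $w\equiv1$, for which $K$ is a nonnegative combination of the rows of $\Pi$.

Suppose $\tilde q<\delta$. If $w(0)=0$, then $K(0)\le1-\delta$, so $C<1$. In the remaining case, $w(z)=1-z$, we have

$$K(0)\le(1-p)(1-\delta)+p\delta e^\lambda,\qquad K(1)=(1-p)\delta+p(1-\delta).$$

Now $\tilde q<\delta$ forces $\delta^2e^\lambda>(1-\delta)^2$. Hence $C\le1-\delta+\delta e^\lambda\le e^\lambda\delta/(1-\delta)$, and (21) applies. □

## 7 Discussion

The gap between [20] and $E_u$ cannot be closed by a sharper analysis of the same filter. Apply the exponential weighting construction of [20] to the two constant binary filters. Its output at time $t$ does not depend on $Z_t$, so under uniform i.i.d. inputs its number of errors is binomial with parameters $(n,1/2)$. The better constant filter errs at most $n/2$ times. The exponent of the construction is therefore at most $d(\frac12+\varepsilon\|\frac12)\sim2\varepsilon^2$ on every channel. In both examples above, the optimal coefficient $1/(2V_u)$ tends to infinity as the noise vanishes.

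Theorem 3 applies to all filters in the model of [20], so it limits every improvement of the concentration bound there. Our matching filters use more freedom. They know $n$ and $\varepsilon$, they reuse their randomization over time, and their existence rests on a minimax argument. We have shown that their expected regret vanishes, even against the stronger benchmark of [20, Corollary 1], but not that it is $O(1/\sqrt n)$. We do not know whether $E_u$ is always attainable at that rate, or with only the fresh variable $U_t$ available at time $t$. Finally, the reliability functions describe the worst reference classes, and a particular class may allow a larger exponent.

## 8 Conclusion

For channels of full row rank, we found the best worst-case exponent of the probability of excess filtering regret, with and without the requirement that the expected regret vanish. Each formula holds at all but at most one threshold. The lower bounds need only a bounded number of time-varying symbol-by-symbol reference filters. For binary sequences under Hamming loss, when some output is possible under both inputs, no universal filter attains the unrestricted exponent at small thresholds.

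## Appendix

### A Proof of Lemma 4

For $0<\beta\le1$, let

$$\Psi_\beta(\omega,(p_v))=\sum_z\min_j\Big(\sum_v\omega(v)k_v(p_v,z,j)^\beta\Big)^{1/\beta}.$$

These continuous functions decrease to the left side of (12) as $\beta\downarrow0$. The open sets $\{\Psi_\beta<e^\eta\}$ thus increase and cover a compact space. Fix $\beta$ such that $\Psi_\beta<e^\eta$ everywhere, and put $\rho=1/\beta-1$.

Consider the finite game in which one player chooses deterministic maps $J_1,\ldots,J_n$ and the other chooses $(\theta,x^n)$. The payoff is the quantity under the expectation in (13), summed over $t=0,\ldots,n$. By von Neumann's minimax theorem, it suffices to find, for each distribution $\nu$ of $(\theta,x^n)$, deterministic maps with average payoff at most $(n+1)|\Theta|^\rho e^{n\eta}$.

We construct the maps in order of time. Write

$$M_\theta(z^t)=\sum_{x^n}\nu(\theta,x^n)\prod_{r\le t}k_{v_r(\theta,z^{r-1})}(x_r,z_r,J_r(z^r)),\qquad\Phi(z^t)=\Big(\sum_\theta M_\theta(z^t)^\beta\Big)^{1/\beta}.$$

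Suppose that $J_1,\ldots,J_{t-1}$ have been chosen, and fix $z^{t-1}$. If label $j$ is used at $z^{t-1}z$, then

$$M_\theta(z^{t-1}z)=M_\theta(z^{t-1})\,k_{v_t(\theta,z^{t-1})}(p^\theta,z,j).$$

Here $p^\theta$ is the distribution of $x_t$ under the normalized weights defining $M_\theta(z^{t-1})$, and is arbitrary if these vanish. It depends on neither $z$ nor $j$.

If $\Phi(z^{t-1})>0$, give $\theta$ the weight $(M_\theta(z^{t-1})/\Phi(z^{t-1}))^\beta$. Let $\omega(v)$ be the total weight of the indices whose current type is $v$, and let $p_v$ be the weighted average of their $p^\theta$. By concavity of $y\mapsto y^\beta$,

$$\Phi(z^{t-1}z)\le\Phi(z^{t-1})\Big(\sum_v\omega(v)k_v(p_v,z,j)^\beta\Big)^{1/\beta}.$$

Choose $J_t(z^{t-1}z)$ to minimize the right side. Then $\sum_z\Phi(z^{t-1}z)\le e^\eta\Phi(z^{t-1})$. This also holds, with any labels, when $\Phi(z^{t-1})=0$.

At time zero, $\Phi\le|\Theta|^\rho$ by Hölder's inequality. At all times, $\sum_\theta M_\theta\le\Phi$. Therefore $\sum_{z^t}\sum_\theta M_\theta(z^t)\le|\Theta|^\rho e^{t\eta}$, and summing over $t$ completes the proof. □

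### B Proof of Lemma 5

Call $z$ *ambiguous* if $\Pi_0(z)\Pi_1(z)>0$. For such $z$, the function

$$b_p(z)=\frac{p\Pi_1(z)-(1-p)\Pi_0(z)}{q_p(z)}$$

is smooth and increasing in $p\in[0,1]$, with a single zero, which lies in $(0,1)$. At that zero, its derivative in $p$ satisfies $q_p(z)b_p'(z)=\Pi_0(z)+\Pi_1(z)$.

If $a=w(z)$, then $K_\lambda(p,w;z,a)=q_p(z)$. If $z$ is ambiguous and $a\ne w(z)$, then $K_\lambda/q_p(z)=\cosh\lambda+(-1)^ab_p(z)\sinh\lambda$. Jensen's inequality and Hoeffding's lemma give

$$\lambda(-1)^ab_p(z)\le\ln\frac{K_\lambda(p,w;z,a)}{q_p(z)}\le\lambda(-1)^ab_p(z)+\frac{\lambda^2}2.\tag{22}$$

The upper bound is exact up to $o(\lambda^2)$ when $b_p(z)=O(\lambda)$. If $z$ is not ambiguous and $a$ is its only possible input, then $K_\lambda\le q_p(z)$.

*Lower bounds.* Fix $p_*$ with $\mathcal Z_{p_*}\ne\emptyset$, and write $m,c,I$ for its three associated quantities. Let $s^0$ and $s^1$ be the Bayes rules for $p_*$ that resolve all ties to 0 and to 1, respectively. Letting regular distributions increase to $p_*$ shows that $\gamma\ge\gamma_{q_{p_*},s^0}$. The choice $(p_*+u,s^1)$ in (4), with $u=O(\lambda)$, gives

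$$-\frac{Iu^2}2+\frac{m\lambda^2}2+c\lambda u+o(\lambda^2).\tag{23}$$

The maximum, at $u=c\lambda/I$, is $(m+c^2/I)\lambda^2/2+o(\lambda^2)$.

For $\Gamma$, give weight $1/2$ to each of $(p_*-u,s^0)$ and $(p_*+u,s^1)$. Put $G=\sqrt{q_{p_*-u}\,q_{p_*+u}}$, so that $\sum_zG(z)=1-Iu^2/2+o(u^2)$. For small $u$, we have $\min_aA_\lambda=G$ outside $\mathcal Z_{p_*}$. At a tied output, either reconstruction disagrees with exactly one of the two rules. For $u=O(\lambda)$, the value of this ensemble is therefore

$$-\frac{Iu^2}2+\frac{m\lambda^2}4+\frac{c\lambda u}2+o(\lambda^2).\tag{24}$$

The maximum, at $u=c\lambda/(2I)$, is $(m/2+c^2/(4I))\lambda^2/2+o(\lambda^2)$.

For arbitrary $\lambda$ and small $u$, the left inequality in (22) shows that $\ln(\min_aA_\lambda/G)$ is at least a positive constant times $\lambda u$ on $\mathcal Z_{p_*}$. By Jensen's inequality,

$$\Gamma(\lambda)\ge\sum_zq_{p_*}(z)\ln\frac{\min_aA_\lambda(\mathbf e;z,a)}{q_{p_*}(z)}\ge\beta_1\lambda u-\beta_2u^2.$$

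*Upper bound on $\gamma$.* Let $\lambda\to0$ along any sequence. Choose a regular $p$ whose Bayes pair is within $\lambda^3$ of the supremum defining $\gamma(\lambda)$. Let $(p',w)$ attain the corresponding maximum in (4), and put $u=|p'-p|$. The Bayes rule satisfies $(-1)^{s(z)}b_p(z)=-|b_p(z)|$. Hence (22) gives

$$0\le\gamma(\lambda)\le\lambda^3-D(q_p\|q_{p'})+\sum_{z\text{ ambiguous}}q_p(z)\Big[\frac{\lambda^2}2-\lambda|b_p(z)|+\lambda|b_{p'}(z)-b_p(z)|\Big]^+.$$

The sum is $O(\lambda^2+\lambda u)$, so Pinsker's inequality implies $u=O(\lambda)$. Pass to a subsequence on which $p$ converges to some $p_*\in[0,1]$. Eventually only outputs tied at $p_*$ contribute to the sum. If there are none, the right side is at most $\lambda^3$. Otherwise $p_*\in(0,1)$, and the right side is at most (23). Thus $\gamma(\lambda)\le V_u\lambda^2/2+o(\lambda^2)$.

*Upper bound on $\Gamma$.* Take an optimal ensemble, let $W\sim\omega$, and put

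$$p=\mathbb Ep_W,\qquad\sigma^2=\operatorname{Var}p_W,\qquad u=\mathbb E|p_W-p|\le\sigma,\qquad G(z)=\prod_wq_{p_w}(z)^{\omega(w)}\le q_p(z).$$

If $z$ is not ambiguous, then $\min_aA_\lambda\le G(z)$. For ambiguous $z$, let $\alpha=P(W(z)=1)$. Average $\ln A_\lambda$ over $a=0,1$ with weights $1-\alpha$ and $\alpha$. By (22),

$$\ln\frac{\min_aA_\lambda}{G(z)}\le\alpha(1-\alpha)\lambda^2+\lambda\operatorname{Cov}\big(b_{p_W}(z),W(z)\big)\le\frac{\lambda^2}4+\frac{\lambda u}2b_p'(z)+O(\lambda\sigma^2).\tag{25}$$

The last step uses Taylor's formula and $\operatorname{Cov}(p_W,W(z))=\mathbb E[(p_W-p)(W(z)-\frac12)]\le u/2$.

Strong concavity of the logarithm on $(0,1]$ gives

$$G(z)\le q_p(z)\exp\{-\sigma^2(\Pi_1(z)-\Pi_0(z))^2/2\}.$$

The outputs with $\Pi_0(z)\ne\Pi_1(z)$ have a positive total probability that does not depend on $p$. Hence $1-\sum_zG(z)$ is at least a positive constant times $\sigma^2$. The right side of (25) is $O(\lambda^2+\lambda\sigma)$ and $\Gamma\ge0$, so $\sigma=O(\lambda)$.

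Again let $\lambda\to0$ along a subsequence on which $p\to p_*$. If an ambiguous $z$ is not tied at $p_*$, take $a$ to be its Bayes reconstruction for $p_*$. For small $\lambda$, the upper bound in (22), evaluated at $p_W$, can be positive only when $|p_W-p|$ exceeds a fixed positive constant. Chebyshev's inequality then gives $\ln(A_\lambda/G(z))\le O(\lambda\sigma^2)=O(\lambda^3)$. In particular, $\Gamma(\lambda)=O(\lambda^3)$ along this subsequence if $p_*$ has no tied output.

Otherwise $q_p$ is bounded away from zero. The convex function $\chi(y)=y-\ln(1+y)$ satisfies $\chi(y)\ge\chi(|y|)$ for $y\ge-1$. By Jensen's inequality,

$$\ln\frac{q_p(z)}{G(z)}=\mathbb E\,\chi\Big(\frac{q_{p_W}(z)}{q_p(z)}-1\Big)\ge\chi\Big(\frac{u\,|\Pi_1(z)-\Pi_0(z)|}{q_p(z)}\Big).$$

Thus $\sum_zG(z)\le1-Iu^2/2+o(\lambda^2)$. Combining this with (25) on $\mathcal Z_{p_*}$ shows that $e^{\Gamma(\lambda)}-1$ is at most (24). Hence $\Gamma(\lambda)\le V\lambda^2/2+o(\lambda^2)$. □
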